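# Order of near-optimal nominal models for ℓ₁ uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the order that a nominal model must have to cover a finite set of stable SISO discrete-time plants with an ℓ₁ uncertainty at most 1+ε times the smallest possible one. For plants of order at most N, a nominal model of order $(2N/\varepsilon)^{O(N/\varepsilon)}$ always suffices, whatever the number of plants and the location of their poles. A polynomial order suffices when the set has a bounded number of resonance frequencies, and in particular when all poles are real. In general no polynomial bound holds: for small ε, some sets of lightly damped second order plants require order $\exp(c/\sqrt\varepsilon)$. For three plants, with N between an absolute constant and $\varepsilon^{-1/2}$, the worst-case order is $(1/\varepsilon)^{\Theta(N)}$.

*Key words:* ℓ₁ uncertainty, Chebyshev center, McMillan degree, restricted complexity models, Hankel operators.

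## 1 Introduction

An additive uncertainty model $G+\Delta$ affects a robust design through two numbers. The bound on Δ limits the achievable performance, while the order of G drives the complexity of the synthesis and of the controller.

When the plant is described by finitely many impulse responses, Casini, Garulli and Vicino [6] showed how to compute the smallest ℓ₁ uncertainty attainable within a given linear class of nominal models. The solution is a conditional Chebyshev center, a notion from set-membership estimation (see e.g. [8]). The choice of the class has been studied through pole selection for orthonormal bases [5] and through approximation rates for such bases [10,13]. These rates depend on a region containing the poles, and they deteriorate as it approaches the unit circle.

In this paper the nominal poles are left free, and the following question is asked. *If all the plants have order at most N, what nominal order is needed to come within a factor 1+ε of the unconstrained Chebyshev radius?*

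Taking one of the plants as nominal model gives a factor 2 with order N. In the ℓ₂ norm, order $O(N/\varepsilon)$ gives a factor 1+ε, because some convex combination of $O(1/\varepsilon)$ plants is a near-optimal center [1]. In ℓ₁ the center depends nonlinearly on the samples of the responses. A subset of the data of dimension-independent size still approximates the radius, but its center may be a poor one for the whole set [3]. Moreover, even three plants may have no center of finite order (see Section 5, and [11] for a similar phenomenon in decentralized $H_\infty$ model matching). For ε<1, no bound on the order in terms of N and ε alone appears to be known.

Such a bound is established here. It is polynomial in $N/\varepsilon$, with an exponent proportional to one plus the number of resonance frequencies in the set, and this exponent saturates at $O(N/\varepsilon)$. Lower bounds show that the exponential effect of the resonances cannot be avoided by any choice of the nominal poles.

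Section 2 introduces the quantities of interest. The upper bound (Theorem 1) is derived in Section 3 and the lower bounds (Theorems 2 and 3) in Section 4. Section 5 exhibits an irrational center, and Section 6 lists what remains open.

## 2 Problem formulation

A stable SISO discrete-time LTI system is identified with its real impulse response $h=\{h(t)\}_{t\ge0}\in\ell_1$. Its *order* is its McMillan degree, i.e. the rank of the Hankel matrix $[h(a+b+1)]_{a,b\ge0}$. The order is subadditive and does not depend on $h(0)$. A linear combination of m complex exponentials has order at most m.

The Chebyshev radius of $\mathcal H=\{h_1,\dots,h_n\}$ is
$$r^*=\inf_{g\in\ell_1}\max_j\|g-h_j\|_1 .$$

**Definition 1** *For $0<\varepsilon<1$, $d_\varepsilon(\mathcal H)$ is the least order of a model $g\in\ell_1$ such that $\max_j\|g-h_j\|_1\le(1+\varepsilon)r^*$.*

**Definition 2** *Let $Q\ge1$. A pole λ is* Q-resonant *if $|1-\lambda|>Q(1-|\lambda|)$. The number of distinct values of $|\arg\lambda|$, over all Q-resonant poles of the plants in $\mathcal H$, is denoted by $s_Q(\mathcal H)$.*

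The parameter Q plays the role of a quality factor. Poles in $[0,1)$ are never resonant.

In the following, C and c denote positive absolute constants, which may change from line to line. On the torus $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$, the mean value is denoted by $\mathbb E$. The product Fejér mean $F_M$ of a function F has degree less than M in each variable. Passing from F to $F_M$ increases neither the sup norm nor the modulus of any Fourier coefficient.

Two published estimates will be used. If A is a square matrix of size at most m, with $\|A\|\le1$, and $|z|=1$ is not an eigenvalue, then [7, Theorem 1]
$$\|(z-A)^{-1}\|\le\frac{4m}{\pi\,\mathrm{dist}(z,\mathrm{spec}\,A)}.\tag{1}$$
The Bessel functions satisfy [9]
$$|J_\nu(x)|\le|x|^{-1/3},\qquad \nu\in\mathbb Z,\ x\in\mathbb R\setminus\{0\}.\tag{2}$$

## 3 Construction of a nominal model of bounded order

First, a near-optimal center is written as a static function of a few plants. Then it is shown that only a few time windows matter, and that on each of them the responses are regular functions of time and of the resonance phases. Trigonometric approximation in these variables gives the nominal model.

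The first step uses a polynomially smoothed median. Its sampling part is in the spirit of the ℓ₁ core-set constructions in [3,4].

**Lemma 1** *Let k be an odd positive integer and $L=k^4$. There is a positively homogeneous function $\Phi:\mathbb R^L\to\mathbb R$ with the following properties.*

*(a) $\Phi(0)=0$ and $|\Phi(y)-\Phi(y')|\le\|y-y'\|_\infty$.*

*(b) On every cube $[-B,B]^L$, Φ is a finite sum of continuous functions of fewer than 2k variables each.*

*(c) If $\{x_1,\dots,x_n\}\subset\ell_1$ has Chebyshev radius $r^*$, there are indices $j_1,\dots,j_L$ such that $v(t)=\Phi(x_{j_1}(t),\dots,x_{j_L}(t))$ satisfies $\max_j\|v-x_j\|_1\le(1+33/k)\,r^*$.*

**Proof.** Let $T_k$ be the Chebyshev polynomial, and define
$$P(p)=\frac1Z\int_{1-2p}^1\frac{T_k(y)^2}{y^2}\,dy,\qquad Z=\int_{-1}^1\frac{T_k(y)^2}{y^2}\,dy .$$
Then P is an increasing polynomial of degree $2k-1$, with $P(0)=0$ and $P(1-p)=1-P(p)$. Since $|T_k(\sin\phi)|=|\sin k\phi|$, one has $|T_k(y)/y|\le\min\{k,1/|y|\}$ on $[-1,1]$, and $|T_k(y)/y|\ge2k/\pi$ for $|y|\le1/k$. Hence $Z\ge0.8k$, and
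$$(1-2p)P(p)\le\frac{2.5\,p}{k}\quad(0\le p\le\tfrac12),\qquad P'(p)\le\frac{10}k+10kp\quad(0\le p\le1).\tag{3}$$
The second bound holds because $P'\le10/k$ on $[0,1/4]$ and $P'\le2.5k$ on $[0,1]$.

Let us set
$$\Phi(y)=\int_{\mathbb R}\Big[P\Big(\frac1L\sum_{l=1}^L\mathbf 1\{y_l>\tau\}\Big)-\mathbf 1\{\tau<0\}\Big]d\tau .$$
This function is positively homogeneous, is monotone, and commutes with the addition of a constant to all variables. This gives (a). By expanding P, on a cube it is a linear combination of 1 and of the functions $\min_{l\in I}y_l$ with $|I|<2k$. This gives (b).

To prove (c), let $\chi_j(t,\tau)=\mathbf 1\{x_j(t)>\tau\}$, and let $\iint$ stand for $\sum_t\int d\tau$. The $\chi_j$ all agree outside a set of finite measure. For a probability vector μ, define
$$p_\mu=\sum_j\mu_j\chi_j,\qquad v_\mu(t)=\int\big[P(p_\mu(t,\tau))-\mathbf 1\{\tau<0\}\big]d\tau .$$
The polynomial $R(p)=\int_0^p(1-2P)$ vanishes at 0 and 1, so $\iint R(p_\mu)$ is a polynomial function of μ on the simplex. Let μ maximize it, and write $p=p_\mu$. Differentiating towards the j-th vertex gives $\iint(1-2P(p))(\chi_j-p)\le0$. Therefore, for every j,
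$$\begin{aligned}\|v_\mu-x_j\|_1&\le\iint|P(p)-\chi_j|=\iint\big[P(p)+\chi_j(1-2P(p))\big]\\&\le\iint\big[p+(1-2p)P(p)\big]\le\Big(1+\frac{2.5}k\Big)\iint\min\{p,1-p\}.\end{aligned}$$
The last step uses (3) and the symmetry $p\mapsto1-p$. For any $g\in\ell_1$, the quantity $\sum_j\mu_j|\mathbf 1\{g(t)>\tau\}-\chi_j|$ equals p or $1-p$, and its integral is $\sum_j\mu_j\|g-x_j\|_1$. Hence $\iint\min\{p,1-p\}\le r^*$.

Now draw $j_1,\dots,j_L$ independently from μ. Let $\hat\mu$ be their empirical distribution and $\hat p=p_{\hat\mu}$, so that $v=v_{\hat\mu}$. By (3),
$$|P(\hat p)-P(p)|\le\frac{10}k|\hat p-p|+5k(\hat p-p)^2+10kp\,|\hat p-p| .$$
The expectation of $|\hat p-p|$ is at most $\min\{2p,1/(2k^2)\}$, and that of $(\hat p-p)^2$ is at most $p/k^4$. So the expectation of $|P(\hat p)-P(p)|$ is at most $30p/k$ and, by symmetry, at most $30(1-p)/k$. Integrating, some draw satisfies $\|v-v_\mu\|_1\le30r^*/k$. □

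Let us now consider a single response x of order less than m, with $0<\|x\|_1\le1$. Partial fractions cannot be used, since nearby poles may have arbitrarily large residues. The Hankel operator is used instead, as in the comparison of gains in [2].

Let S be the backward shift on complex $\ell_2$, let $e_t$ be the standard basis, and let $\Gamma=[x(a+b)]_{a,b\ge0}$. The operator Γ is self-adjoint and $\|\Gamma\|\le1$. Its range $\mathcal E$ is S-invariant and has dimension at most m. The restriction $A=S|_{\mathcal E}$ is a contraction, and each of its eigenvalues is zero or a pole of x.

Let Π be the orthogonal projection onto $\mathcal E$, and set
$$\sigma(t)=\|\Pi e_t\|_2^2=\max\{|y(t)|^2:\ y\in\mathcal E,\ \|y\|_2\le1\}.$$
This sequence is nonincreasing and has sum at most m. For every polynomial φ one has $(\varphi(S)x)(a+b)=\langle\varphi(A)\Gamma\Pi e_b,\Pi e_a\rangle$. Thus
$$|(\varphi(S)x)(t)|\le\|\varphi(A)\|\,\sigma(\lfloor t/2\rfloor)\le\|\varphi(A)\|\,\frac{2m}{t+1}.\tag{4}$$

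A *window* is a set $I_T=\{T,\dots,2T-1\}$ with $T=1,2,4,\dots$

**Lemma 2** *For $0<\eta<1$, there are at most $Cm\log(2m/\eta)$ windows such that the sum of $|x(t)|$ over all $t\ge1$ outside them is at most η.*

**Proof.** Let $K=24m^5/\eta$. Associate to each eigenvalue λ of A the time constant $\tau_\lambda=1/(1-|\lambda|)$. Removing the intervals $[\tau_\lambda/K,K\tau_\lambda]$ splits the remaining positive integers into at most $m+1$ runs. For a run $\{a,\dots,b\}$, every eigenvalue is either *fast* ($K\tau_\lambda<a$) or *slow* ($\tau_\lambda>Kb$). Let $n_s$ be the number of slow eigenvalues, with multiplicity, and let $A_f$ be the restriction of A to the spectral subspace of the fast ones.

In terms of the Frobenius norm,
$$\sum_{t=a}^b\sigma(t)=\|A^a\|_F^2-\|A^{b+1}\|_F^2,$$
where the last term and $n_s$ are zero if $b=\infty$. By Schur's inequality,
$$\|A^{b+1}\|_F^2\ge\sum_{\rm slow}|\lambda|^{2(b+1)}\ge n_s-4m/K .$$
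Completing an orthonormal basis of the fast subspace gives $\|A^a\|_F^2\le n_s+\|A_f^a\|_F^2$. By monotonicity, Parseval's identity and (1),
$$a\|A_f^a\|_F^2\le\sum_{l\ge0}\|A_f^l\|_F^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|(e^{i\theta}-A_f)^{-1}\|_F^2\,d\theta\le2m^3\sum_{\rm fast}\frac1{1-|\lambda|^2}\le\frac{2m^4a}K .$$

So σ has sum at most $6m^4/K$ on each run. By (4), the times t for which $\lfloor t/2\rfloor$ lies in a run contribute at most $24m^5/K=\eta$. Every other $t\ge2$ lies in one of the intervals $[2\tau_\lambda/K,3K\tau_\lambda]$, each of which meets at most $C\log K$ windows. These windows and $I_1$ form the required set. □

**Lemma 3** *Let $0<\delta\le1$ and $t,t+u\in I_T$, with $0<u\le\delta T$. Assume that $\mathrm{dist}(u\arg\lambda,2\pi\mathbb Z)\le\delta$ for every Q-resonant pole λ of x. Then*
$$T\,|x(t+u)-x(t)|\le Cm^3Q^2\delta^{1/3}.$$

**Proof.** Take an orthonormal basis in which A is triangular. Let U be diagonal in this basis, with entry $e^{-iu\arg\lambda}$ at each resonant eigenvalue and 1 elsewhere. Then $W=UA^u$ is a contraction and $\|W-A^u\|\le\delta$.

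Every eigenvalue w of W satisfies $|w|<1$ and $|1-w|\le Q(1-|w|)$. Indeed, either $w\in[0,1)$, or $w=\lambda^u$ with λ nonresonant. In the latter case $|1-\lambda^u|\le|1-\lambda|(1-|\lambda|^u)/(1-|\lambda|)$. For $|z|=1$ it follows that $|z-1|\le(1+Q)|z-w|$, and (1) gives
$$\|(z-W)^{-1}\|\le3mQ/|z-1| .$$

Let $l=\lfloor\delta^{-2/3}/2\rfloor$ and $p(z)=\int_1^z\zeta^l(\zeta-1)\,d\zeta$. On the unit circle, $|p(z)|\le\min\{|z-1|^2,4/(l+1)\}$. Therefore
$$\|W^l(W-I)\|=\Big\|\frac1{2\pi i}\oint_{|z|=1}p(z)(z-W)^{-2}dz\Big\|\le\frac{Cm^2Q^2}{\sqrt{l+1}} .$$
Replacing W by $A^u$ changes the left side by at most $(2l+1)\delta$. Hence $\varphi(z)=z^{lu}(z^u-1)$ satisfies $\|\varphi(A)\|\le Cm^2Q^2\delta^{1/3}$. Since $lu\le T/2$, the claim follows from (4) at time $t-lu$. □

The last ingredient is a low order approximation of the indicator of a window.

**Lemma 4** *For $0<\eta<1$ and every window $I_T$, there is a real sequence $w_T(t)=\sum_{l=1}^Ja_l2^{-lt/T}$, with $J\le C\eta^{-3}$, such that $\|w_T-\mathbf 1_{I_T}\|_1\le\eta T$.*

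**Proof.** Let $y_t=2^{-(t+1/2)/T}$, so that $t\in I_T$ if and only if $1/4<y_t<1/2$. Let $w_T(t)$ be the probability that a binomial variable with parameters $J,y_t$ lies in $(J/4,J/2)$. This is a polynomial in $y_t$ of degree at most J, without constant term.

Set $\gamma=\eta/16$. For all but at most $8\gamma T$ times t, the ratio $(t+1/2)/T$ is at distance at least γ from 1 and 2. Then $y_t$ is at distance at least $\gamma/12$ from 1/4 and 1/2, and Chebyshev's inequality bounds the error by $144y_t/(J\gamma^2)$. Since $\sum_ty_t\le2T$, the total error is at most $8\gamma T+288T/(J\gamma^2)$. This is at most $\eta T$ for a suitable $J\le C\eta^{-3}$. □

The upper bound can now be stated.

**Theorem 1** *Let $\mathcal H$ be a finite set of stable plants of order at most $N$, with $N\ge1$. For all $0<\varepsilon<1$ and $Q\ge1$,*
$$d_\varepsilon(\mathcal H)\le\Big(\frac{2NQ}\varepsilon\Big)^{C\,(1+\min\{s_Q(\mathcal H),\,N/\varepsilon\})}.$$

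**Proof.** The case $r^*=0$ is trivial. Otherwise, let $x_j=(h_j-h_1)/(2r^*)$. These responses have norm at most 1, order less than $m=2N+1$, and Chebyshev radius 1/2. Their poles are poles of the plants. A quantity will be called *polynomial* if it is at most $(2NQ/\varepsilon)^C$.

Apply Lemma 1 with the least odd $k\ge66/\varepsilon$, and denote the selected responses by $y_1,\dots,y_L$. Then $v=\Phi(y_1,\dots,y_L)$ is within $1/2+\varepsilon/4$ of every $x_j$. It suffices to find g, of order bounded as in the statement, with $\|g-v\|_1\le\varepsilon/4$. The nominal model is then $h_1+2r^*g$.

One has $|v|\le\sum_l|y_l|$. By Lemma 2 with $\eta=\varepsilon/(16L)$, there is a polynomial number $V\ge1$ of windows outside which the sum of $|v(t)|$, $t\ge1$, is at most $\varepsilon/16$. Fix one of these windows, $I_T$.

Let $\omega_1,\dots,\omega_q$ be the distinct values of $|\arg\lambda|$ over the resonant poles of $y_1,\dots,y_L$. Then $q\le\min\{s_Q(\mathcal H),Lm\}$. Define
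$$\theta(t)=(t/T,\ t\omega_1,\dots,t\omega_q)\in\mathbb T^{q+1}.$$
Let $\rho_l$ be the sup distance computed only on the first coordinate and on the at most m coordinates associated with the resonant poles of $y_l$. For $t,t'\in I_T$,
$$T|y_l(t)-y_l(t')|\le\Lambda\,\rho_l(\theta(t),\theta(t'))^{1/3},\qquad\Lambda=Cm^3Q^2 .$$
This follows from Lemma 3 if the distance is at most 1. Otherwise it follows from the bound $T|y_l(t)|\le2m$ given by (4).

Let $f_l$ be the McShane extension
$$\theta\mapsto\min_{t\in I_T}\big[Ty_l(t)+\Lambda\rho_l(\theta,\theta(t))^{1/3}\big],$$
truncated to $[-2m,2m]$, and let $F=\Phi(f_1,\dots,f_L)$. By Lemma 1, F has the following properties:

- $F(\theta(t))=Tv(t)$ for $t\in I_T$, and $|F|\le2m$ on the whole torus;
- F is Hölder continuous with exponent 1/3 and constant Λ in the sup distance;
- F is a sum of continuous functions of at most $2km$ coordinates each.

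The Fejér mean $F_M$ is therefore bounded by $2m$ and satisfies $|F_M-F|\le C\Lambda(q+1)M^{-1/3}$. This error is at most $\varepsilon/(16V)$ for a polynomial M. Each frequency vector of $F_M$ has at most $2km$ nonzero entries, so the number of terms of $F_M$ is at most
$$\Theta=\min\big\{(2M)^{q+1},\ (2M(q+1))^{2km}\big\}.$$

Take $w_T$ from Lemma 4 with $\eta=\varepsilon/(32mV)$, so that J is polynomial. Set $g_T(t)=w_T(t)F_M(\theta(t))/T$. This real sequence is a combination of at most $J\Theta$ decaying exponentials, and
$$\|g_T-v\mathbf 1_{I_T}\|_1\le2m\eta+\frac\varepsilon{16V}=\frac\varepsilon{8V}.$$
Let g be the sum of the $g_T$ over the V windows, with $g(0)$ reset to $v(0)$. Then $\|g-v\|_1\le\varepsilon/4$, and the order of g is at most $VJ\Theta$. Since $km\le CN/\varepsilon$, the theorem follows. □

**Remark 1** *With $Q=1$, Theorem 1 gives $d_\varepsilon\le(2N/\varepsilon)^{CN/\varepsilon}$ for every set. If all poles are real, then $s_1\le1$ and $d_\varepsilon\le(2N/\varepsilon)^C$. If no pole is Q-resonant, then $d_\varepsilon\le(2NQ/\varepsilon)^C$. None of these bounds involves the number of plants or their time constants.*

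## 4 Lower bounds on the order

If n is odd and v is the samplewise median of $h_1,\dots,h_n$, then
$$\sum_j\|g-h_j\|_1\ge\sum_j\|v-h_j\|_1+\|g-v\|_1\qquad\text{for all }g\in\ell_1.\tag{5}$$
This is seen by pairing, at each time, the samples on opposite sides of the median. So, when the median is equidistant from the plants, every near-optimal nominal model is close to it.

The next lemma excludes all models of low order by means of a single test function. It adapts to Hankel matrices the trace norm (generalized discrepancy) method of communication complexity, see e.g. [12].

**Lemma 5** *Let n be odd, and let $f_1,\dots,f_n$ be real trigonometric polynomials on $\mathbb T^q$ whose pointwise median f satisfies $\mathbb E|f_j-f|=r>0$ for all j. Let $\psi:\mathbb T^q\to[-1,1]$ be measurable, with all Fourier coefficients at most κ in modulus, and let $\gamma=|\mathbb E[f\psi]|$. Let $\omega_1,\dots,\omega_q,2\pi$ be rationally independent. If $0<\varepsilon\le\gamma/(5nr)$ and $\varepsilon<1$, then for every sufficiently large integer T the plants $h_j(t)=e^{-t/T}f_j(t\omega)$ satisfy*
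$$d_\varepsilon(\mathcal H)>\frac{\gamma}{10\,\kappa\,\mathbb E|f|}.$$

**Proof.** Replacing ψ by a Fejér mean of $\pm\psi$, one may assume that ψ is a trigonometric polynomial with $\mathbb E[f\psi]\ge0.99\gamma$. The median of the plants is $v(t)=e^{-t/T}f(t\omega)$. Define
$$\mathcal L(g)=\frac1T\sum_{a,b=0}^{T-1}\psi((a+b+1)\omega)\,g(a+b+1),$$
and notice that $|\mathcal L(g)|\le\|g\|_1$. By Weyl's equidistribution theorem, as $T\to\infty$,
$$\frac{\|v-h_j\|_1}T\to r,\qquad\frac{\|v\|_1}T\to\mathbb E|f|,\qquad\frac{\mathcal L(v)}T\to(1-e^{-1})^2\,\mathbb E[f\psi]>0.39\gamma .$$

The $T\times T$ matrix $[\psi((a+b+1)\omega)]$ equals $V\,\mathrm{diag}(\hat\psi(\nu)e^{i\nu\cdot\omega})\,V^\top$, where $V_{a,\nu}=e^{ia\nu\cdot\omega}$ and ν ranges over the finite spectrum of ψ. The numbers $\nu\cdot\omega$ are distinct modulo 2π, so $V^*V/T\to I$. The norm of the matrix is thus at most $(1+o(1))\kappa T$. If g has order d, the matrix $[g(a+b+1)]$ has rank at most d and norm at most $\|g\|_1$, hence trace norm at most $d\|g\|_1$. It follows that, uniformly in g,
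$$|\mathcal L(g)|\le(1+o(1))\,d\kappa\,\|g\|_1 .$$

Let us assume that $d\kappa\le\gamma/(10\,\mathbb E|f|)$, which is at most 1/10. For large T,
$$\|g-v\|_1\ge\mathcal L(v)-\mathcal L(g)\ge0.39\gamma T-0.11\gamma T-0.11\|g-v\|_1 ,$$
so that $\|g-v\|_1\ge\gamma T/4$. By (5), $\max_j\|g-h_j\|_1\ge T(r+\gamma/(4n)-o(1))$. On the other hand, $r^*\le T(r+o(1))$. Hence, for large T, no such g attains the factor 1+ε. □

The first application concerns a set of simple oscillators.

**Theorem 2** *For every sufficiently small ε, there is a set of at most $\varepsilon^{-1/2}$ second order plants $h_j(t)=e^{-t/T}\cos(\omega_jt)$ such that $d_\varepsilon(\mathcal H)\ge\exp(c/\sqrt\varepsilon)$.*

**Proof.** Let $n=2k+1$ be large and let $f_j=\cos\theta_j$ on $\mathbb T^n$, with $\theta_j\in[-\pi,\pi)$. By symmetry, $\mathbb E|f_j-f|=r\le2$ does not depend on j.

The variables $U_j=|\theta_j|/\pi$ are independent and uniform on $[0,1]$. They cut this interval into spacings $Y_0,\dots,Y_n$, which are exchangeable. The median of the $U_j$ is $M=Y_0+\dots+Y_k$, and $f=\cos\pi M$.

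*The test function.* Let $l=\lfloor n/10\rfloor$, and define a high-pass filter by
$$I(x)=\frac{\int_x^1(1-y^2)^ldy}{\int_{-1}^1(1-y^2)^ldy},\qquad b(\xi)=-\cos\xi\;I(\cos\xi)=\sum_{|\nu|\le2l+2}b_\nu e^{i\nu\xi}.$$
On $[-1,1]$ one has $0\le I\le1$ and $|I'(x)|\le C\sqrt l\,e^{-lx^2}$. Three consequences follow.

- $|b|\le1$ and $|b'|\le C$, so $\sum|b_\nu|\le C$ by Parseval's identity and the Cauchy–Schwarz inequality.
- $|b(\xi)|\le Ce^{-cn}$ for $|\xi|\le\pi/3$.
- $b(\xi)\to\max\{-\cos\xi,0\}$ as $n\to\infty$, so $b_0\to1/\pi$.

Set $\beta_\nu=b_{\nu-k}-b_{\nu-k-1}$. For large n this sequence is supported in $[n/4,3n/4]$, and
$$\sum_{\nu\le k}\beta_\nu=b_0=-\sum_{\nu>k}\beta_\nu,\qquad \tfrac12\le\|\beta\|_1\le C .$$
Moreover, $\beta_\nu=\frac1{2\pi}\int_{-\pi}^\pi\tilde\beta(\xi)e^{i\nu\xi}d\xi$ with $|\tilde\beta|\le2|b|$. Let us define
$$\psi_0=\sum_\nu\beta_\nu\mathbf 1\{Y_\nu>1/n\},\qquad\psi=\psi_0/\|\beta\|_1 ,$$
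so that $|\psi|\le1$.

*Correlation with the median.* By exchangeability, $\mathbb E[f\,\mathbf 1\{Y_\nu>1/n\}]$ takes the same value α for all $\nu\le k$. By the reflection $U_j\mapsto1-U_j$, it equals $-\alpha$ for all $\nu>k$. Hence $\mathbb E[f\psi_0]=2b_0\alpha$.

The event $Y_0>1/n$ has probability $(1-1/n)^n\ge1/4$. Conditionally on it, the median of the $U_j$ has the law of $M+(1-M)/n$. Since $\mathbb E\cos\pi M=0$,
$$-\alpha=(1-1/n)^n\;\mathbb E\big[\cos\pi M-\cos\pi(M+(1-M)/n)\big].$$
The integrand is nonnegative. It is at least $c/n$ when $1/3\le M\le2/3$, an event whose probability tends to 1. Thus $\gamma\ge c/n$.

*Fourier coefficients.* Let $R_j=1+\#\{j':U_{j'}<U_j\}$. Since $\beta_0=\beta_n=0$, almost everywhere
$$\psi_0=\sum_{j=1}^n\beta_{R_j}\prod_{j'\ne j}\mathbf 1\{U_{j'}\notin(U_j,U_j+1/n]\}.$$
Fix j and $\theta_j$, write $u=U_j$, and regard the j-th term as a function of the other $n-1$ angles.

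If $u\notin[1/8,7/8]$, Hoeffding's inequality shows that $\beta_{R_j}\neq0$ has probability at most $Ce^{-cn}$. All Fourier coefficients of the term are then at most $Ce^{-cn}$.

If $u\in[1/8,7/8]$, the term equals
$$\frac1{2\pi}\int_{-\pi}^\pi\tilde\beta(\xi)e^{i\xi}\prod_{j'\ne j}z_\xi(\theta_{j'})\,d\xi,$$
where $z_\xi(\theta)$ is $e^{i\xi}$ for $|\theta|/\pi\le u$, is 0 for $u<|\theta|/\pi\le u+1/n$, and is 1 otherwise. The range $|\xi|\le\pi/3$ contributes at most $Ce^{-cn}$ to any Fourier coefficient. For the other values of ξ, the mean of $z_\xi$ has modulus at most
$$|ue^{i\xi}+1-u|+1/n\le\sqrt{1-u(1-u)}+1/n,$$
and its other Fourier coefficients have modulus at most $2/\pi+1/n$. Both bounds are below 0.95 for large n, so this range contributes at most $2(0.95)^{n-1}$.

Integrating over $\theta_j$ and summing over j, one may take $\kappa=Cne^{-cn}$. By Lemma 5, $d_\varepsilon\ge e^{cn}$ provided that $\varepsilon\le c_0/n^2$, for an absolute constant $0<c_0\le1$. It remains to choose the largest odd n satisfying this condition. □

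When the plants have higher order, three of them are enough.

**Theorem 3** *Let $a=\min\{N,1/\varepsilon\}$ and $b=\max\{N,1/\varepsilon\}$. If a exceeds an absolute constant, there is a set of three stable plants of order at most N such that $d_\varepsilon(\mathcal H)\ge(2b/a)^{ca}$.*

**Proof.** Let G be a real trigonometric polynomial with a symmetric distribution, $|G|\le1$ and $\mathbb EG^2\ge1/8$. Let D be even, and let X be the sum of D copies of G in disjoint sets of variables. Comparing second and fourth moments shows that $r=\mathbb E|X|$ lies between $c\sqrt D$ and $\sqrt D$. Choose $R\ge r$ such that $\mathbb E(R-|X|)_+=r$, and set
$$f_1=X-R,\qquad f_2=-X-R,\qquad f_3=0 .$$
The median is $f=-(R-|X|)_+$. By the choice of R and the symmetry of X, one has $\mathbb E|f|=\mathbb E|f_j-f|=r$ for $j=1,2,3$.

Let $\Xi\ge1$ and $\psi=\cos\Xi X$. If the Fourier coefficients of $e^{i\Xi G}$ have modulus at most $\kappa_0$, those of ψ have modulus at most $\kappa_0^D$. Let $\phi(\xi)=\mathbb Ee^{i\xi G}$, which is real. The Fourier representation of the triangle function gives
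$$\gamma=\frac1\pi\int_{\mathbb R}\frac{1-\cos R\xi}{\xi^2}\,\phi(\xi+\Xi)^D\,d\xi ,$$
with a nonnegative integrand. On the interval $|\xi+\Xi|\le1/(2\sqrt D)$, one has $\phi(\xi+\Xi)^D\ge1/2$ and $\xi^2\le4\Xi^2$. The average of $1-\cos R\xi$ over this interval is at least c, because $R\ge c\sqrt D$. Hence $\gamma/r\ge c/(D\Xi^2)$. By Lemma 5, there is an absolute constant $0<c_1<1$ such that
$$\varepsilon\le\frac{c_1}{D\Xi^2}\quad\Longrightarrow\quad d_\varepsilon\ge\frac{c_1}{D\Xi^2}\,\kappa_0^{-D}.\tag{6}$$

Let D be the largest even integer not exceeding $c_2a$, where $c_2\le c_1/9$ is a sufficiently small absolute constant.

*Case $N\le1/\varepsilon$.* Take $G=\cos\theta$, so that the plants have order at most $2D+1\le N$. Take $\Xi^2=c_1/(D\varepsilon)\ge2b/a$. The Fourier coefficients of $e^{i\Xi G}$ are $i^\nu J_\nu(\Xi)$, so (2) allows $\kappa_0=\Xi^{-1/3}$. Then (6) gives $d_\varepsilon\ge(c_1/D)(2b/a)^{D/6-1}$.

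*Case $N>1/\varepsilon$.* Let $\Xi\in(2,3)$ be the first positive zero of $J_0$, so that the hypothesis of (6) holds. Set $M=\lfloor N/(5D)\rfloor\ge b/(10c_2a)$ and $\beta=M^{1/4}$. Let $W(\theta')$ be the Fejér mean, of degree less than M, of $e^{i\beta\sin\theta'}$. Define
$$G(\theta,\theta')=\mathrm{Re}\big(e^{i\theta}W(\theta')\big).$$
This function is symmetrically distributed and bounded by 1. It is within $C\beta M^{-1/2}=CM^{-1/4}$ of $G_0=\cos(\theta+\beta\sin\theta')$, so $\mathbb EG^2\ge1/8$. The plants have order at most $4MD+1\le N$.

The Fourier coefficients of $e^{i\Xi G_0}$ are $i^\nu J_\nu(\Xi)J_{\nu'}(\nu\beta)$. They vanish for $\nu=0$, and otherwise they have modulus at most $\beta^{-1/3}$ by (2). One may therefore take $\kappa_0=CM^{-1/12}\le(2b/a)^{-1/12}$. Then (6) gives $d_\varepsilon\ge(c_1/(9D))(2b/a)^{D/12}$.

In both cases the bound is at least $(2b/a)^{ca}$ for large a. □

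Three plants of order at most N have $s_1\le3N$. So Theorems 1 and 3 match, up to the constant in the exponent, in the following range.

**Corollary 1** *Let N exceed an absolute constant and let $\varepsilon\le N^{-2}$. The largest value of $d_\varepsilon$, over all sets of three stable plants of order at most N, lies between $(1/\varepsilon)^{cN}$ and $(1/\varepsilon)^{CN}$.*

**Remark 2** *For small ε and $N\ge\varepsilon^{-2}$, Theorem 3 gives $d_\varepsilon\ge N^{c/\varepsilon}$. So no bound of the form $K(\varepsilon)N^C$ holds for all sets. The plants in this section have poles very close to the unit circle. This is necessary: by Theorem 1, an order larger than $(2NQ/\varepsilon)^C$ can be required only if Q-resonant poles are present.*

## 5 Illustrative example

The following example shows that the tolerance ε cannot be removed, even for three plants of order at most two.

Let $0<\rho<1$, let $\omega/\pi$ be irrational, and let $y(t)=\cos(\omega t+\phi)$. For each phase φ there is a unique $R>0$ such that
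$$\sum_t\rho^t(R-|y(t)|)_+=\sum_t\rho^t|y(t)|=:r,$$
and R is continuous and π-periodic in φ. Consider the plants
$$h_1(t)=\rho^ty(t),\qquad h_2(t)=-\rho^ty(t),\qquad h_3(t)=R\rho^t .$$
Their median is $v(t)=\rho^tF(\omega t+\phi)$, where $F(\theta)=\min\{|\cos\theta|,R\}$.

One has $\|v-h_3\|_1=r$ and $\|v-h_1\|_1+\|v-h_2\|_1=2r$. Adding π to φ exchanges $h_1$ and $h_2$. So, by continuity, there is a phase for which all three distances equal r. For this phase, (5) shows that v is the unique Chebyshev center.

Suppose that v has finite order. Then a nonzero polynomial $p(z)=\sum_lp_lz^l$ satisfies $\sum_lp_lv(t+l)=0$ for all $t\ge1$. By density, $\sum_lp_l\rho^lF(\theta+l\omega)=0$ for all θ. Hence $\hat F(\nu)\,p(\rho e^{i\nu\omega})=0$ for every integer ν. The points $\rho e^{i\nu\omega}$ are distinct, so F is a trigonometric polynomial. This is impossible, because F has a corner at π/2. Thus no rational nominal model attains the Chebyshev radius.

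## 6 Conclusions

For stable SISO plants, the nominal order needed for a near-minimal ℓ₁ uncertainty has been bounded in terms of the plant order and the tolerance only. The bound is polynomial when there are boundedly many resonance frequencies. In contrast with the ℓ₂ case, many resonances can force an exponentially large order, even when each plant is a single oscillator.

Two gaps remain. For fixed $N\ge2$ and arbitrarily many plants, the logarithm of the worst-case order has been placed between constant multiples of $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log(1/\varepsilon)$, and the exact exponent is open. For fixed ε, the results do not decide whether the worst-case order is polynomial in N.
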